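\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath,parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\LIP}{\mathrm{LIP}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{$\delta$-LIP: A Short Proof of the Privacy Guarantee\\ for All-Pass Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agency that publishes a time series would like to hide its values without
changing its autocovariances. The FLIP mechanism of McElroy, Roy and Hore does this
with an all-pass filter whose phase is built from a design spectral density. Their
main theorem guarantees a prescribed level of linear incremental privacy when the
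design density is uniformly close to the true one and the function shaping the phase
is Lipschitz. We prove this theorem with one substitution and the triangle
inequality. The proof makes no comparison between filters and uses no continuity of
the phase. It therefore gives more: the Lipschitz hypothesis can be dropped,
closeness in mean is enough, and the resulting constant is optimal.
\end{abstract}

\section{Introduction}

Most methods of disclosure avoidance perturb data by adding noise, as in the basic
mechanisms of differential privacy \cite{DMNS}. For a time series this has a cost,
because added white noise shrinks the autocorrelations on which forecasts depend.

In \cite{MRH}, McElroy, Roy and Hore replace noise by an all-pass filter, and they
measure the protection obtained by a quantity called \emph{Linear Incremental
Privacy} (LIP). To each spectral density $h$ they attach a filter $\Psi_h$. If $f$
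is the spectral density of the part of the series that the attacker cannot predict,
then $\Psi_f$ has perfect privacy \cite[Theorem 6]{MRH}. Their main theorem
\cite[Theorem 8]{MRH}, which justifies the randomized FLIP mechanism, says that
$\Psi_h$ stays within a privacy budget $\delta$ for all $h$ in an explicit
neighborhood of $f$. (Theorem numbers and comparisons refer to the arXiv version.)
A multivariate extension is developed in \cite{HMR}, where the filter is selected by
numerical optimization. We know of no proof of the main theorem other than the
original one.

Perfect privacy means that a function of modulus one integrates to zero against $f$,
and such functions have been studied elsewhere. In \cite{HR}, Hobby and Rice
annihilate finitely many real integrable functions by a multiplier with values
$\pm1$; Lazarev and Lieb \cite{LL} do so with a smooth multiplier of modulus one.
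A phase proportional to the distribution function of a density appears in Harriman's
construction of orthonormal orbitals \cite{Har}.

The original proof of the main theorem treats $\Psi_h$ as a perturbation of $\Psi_f$,
and follows the error $h-f$ through each stage in the construction of the filter.
Our contribution is to show that this analysis is unnecessary. Since $\Psi_h$
annihilates $h$, its integral against $f$ equals its integral against $f-h$, and the
theorem then follows from $|\Psi_h|=1$. That $\Psi_h$ annihilates $h$ is due to
\cite{MRH}. It is even recorded in the statement of their Theorem 8, although their
proof of that theorem does not use it. We prove it again, by the same substitution
and symmetry, so that no result of \cite{MRH} is assumed. Proofs are in Appendix A.

\section{A Privacy Guarantee for All-Pass Filters}

Let $\{X_t\}$ be a sensitive series and $\{Z_t\}$ a series known to the attacker,
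the two being real and jointly stationary. We write $f=f_{X|Z}$ for the spectral
density of the error in the best linear prediction of $X_t$ from $\{Z_t\}$.

We first fix notation. For functions on $[-\pi,\pi]$ put
\[
\av{u,v}=\frac1{2\pi}\int_{-\pi}^{\pi}u(\lambda)v(\lambda)\,d\lambda,
\qquad \av{v}=\av{1,v}.
\]
A \emph{spectral density} is any even, non-negative, integrable function $h$ with
$\av h>0$. It may be unbounded, and it may vanish on intervals. As in \cite{MRH}, we
exclude the case $\av f=0$, in which the attacker already knows $\{X_t\}$.

\subsection{All-pass filtering and Linear Incremental Privacy}

A filter $\Psi(z)=\sum_k\psi_kz^k$ with real coefficients is \emph{all-pass} if its
frequency response $\Psi(e^{-i\lambda})$ has modulus one. Any real, odd, measurable
phase $g$ defines such a filter by $\Psi(e^{-i\lambda})=e^{ig(\lambda)}$. The filtered
series $\{\hat X_t\}$ has the same spectral density as $\{X_t\}$, so only its privacy
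is in question.

\begin{definition}[\cite{MRH}]
The Linear Incremental Privacy of an all-pass filter $\Psi$ is
\begin{equation}\label{eq:lip}
\LIP(\Psi,f)=1-\frac{\av{\Psi,f}^2}{\av f^2}.
\end{equation}
For $0\le\delta<1$, the filter is \emph{$\delta$-LIP} if $\LIP(\Psi,f)\ge1-\delta$.
\end{definition}

The ratio $\av{\Psi,f}/\av f$ is real because $f$ is even. It is the partial
correlation of $X_t$ and $\hat X_t$ given $\{Z_t\}$.

The filters of \cite{MRH} have two ingredients. The first is a Borel
function\footnote{Some measurability is needed for \eqref{eq:lip} to make sense, and
is tacit in \cite{MRH}; it is automatic for Lipschitz $R$. It would suffice to assume
that $\Psi_h$ is Lebesgue measurable. The absolutely continuous surjection $H$ maps
measurable sets to measurable sets, so $e^{i\pi\tilde R}$ is then Lebesgue measurable,
and \eqref{eq:sub} extends to such integrands by completing the measures.}
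$R$ in the class
\[
\mathcal R=\{R:[0,1]\to[0,1]\;:\;R(0)=0,\ \ R(x)+R(1-x)=1\text{ for all }x\},
\]
for instance $R(x)=x$. Its odd extension to $[-1,1]$ is denoted $\tilde R$. The second
is a spectral density $h$. The filter is
\begin{equation}\label{eq:filter}
\Psi_h(e^{-i\lambda})=\exp\{i\pi\tilde R(H(\lambda))\},\qquad
H(\lambda)=\frac1{\pi\av h}\int_0^\lambda h(\omega)\,d\omega .
\end{equation}
The function $H$ is odd, continuous and non-decreasing, with $H(\pi)=1$. For bounded
Borel $u$, the substitution $x=H(\lambda)$ reads
\begin{equation}\label{eq:sub}
\av{u\circ H,h}=\frac{\av h}{2}\int_{-1}^1u(x)\,dx .
\end{equation}
This is the probability integral transform, and it needs no regularity of $h$.
Indeed, for $x\in[-1,1]$ the set $\{H\le x\}$ is an interval $[-\pi,b]$ with $H(b)=x$,
so it has probability $(1+x)/2$ under the density $h/(2\pi\av h)$. Thus $H$ is
uniform on $[-1,1]$ under that density.

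\subsection{The $\delta$-LIP theorem}

Parts (a) and (b) of the following result are Theorems 6 and 8 of \cite{MRH}.

\begin{theorem}\label{thm:main}
Let $f$ and $h$ be spectral densities and let $R\in\mathcal R$. Then $\Psi_h$ is an
all-pass filter, and
\begin{equation}\label{eq:main}
\LIP(\Psi_h,f)\;\ge\;1-\left(\frac{\av{|f-h|}}{\av f}\right)^2 .
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] $\LIP(\Psi_f,f)=1$ for every $R\in\mathcal R$, so all-pass filters with
perfect privacy exist.
\item[(b)] If $R$ has Lipschitz constant $L_R$ and $0\le\delta<1$, then $\Psi_h$ is
$\delta$-LIP for every $h$ in
\[
\mathcal F_R(f,\delta)=\Big\{h:\ \av h=\av f,\ \
\sup_{0\le\lambda\le\pi}|h(\lambda)-f(\lambda)|\le
\frac{\sqrt\delta\,\av f}{L_R\pi^2}\Big\}.
\]
\end{enumerate}
\end{theorem}

By \eqref{eq:main}, the single condition $\av{|f-h|}\le\sqrt\delta\,\av f$ can replace
the hypotheses on $R$ and $h$ in (b). This condition does not involve $R$, so a
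randomized mechanism may draw $R$ and $h$ independently.

\begin{remark}[Normalization]
In \cite{MRH}, $H$ is described as a distribution function on $[0,\pi]$, as it must be
for $R(H)$ to be defined. The formula given there divides $\int_0^\lambda h$ by
$\av h_\pi=\pi^{-1}\int_0^\pi h=\av h$, and we have supplied the missing factor $\pi$
in \eqref{eq:filter}. One could instead read $\av h_\pi$ as $\int_0^\pi h$ throughout.
This multiplies the radius of $\mathcal F_R(f,\delta)$ by $\pi$. The radius is then
still at most $\sqrt\delta\,\av f$, so \eqref{eq:main} gives (b) under either reading.
\end{remark}

\begin{remark}[Comparison with the original proof]
There are two ways to write $\av{\Psi_h,f}$ as an error term:
\[
\av{\Psi_h-\Psi_f,\,f}\;=\;\av{\Psi_h,f}\;=\;\av{\Psi_h,\,f-h}.
\]
Both rest on the same cancellation, applied to $f$ on the left and to $h$ on the
right. The proof in \cite{MRH} uses the left side. After the triangle inequality it
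needs three more estimates: of $\Psi_h-\Psi_f$ by the difference of the phases, of
that by the difference of the distribution functions, and of that by $\sup|h-f|$.
These contribute the factors $\pi$, $L_R$ and $\pi$ in the radius. On the right side
the triangle inequality already finishes the proof. The longer route does have a
by-product that ours lacks, namely a bound in terms of the distance between the
distribution functions, which can be useful when $h-f$ oscillates rapidly.
\end{remark}

One might expect a smooth $R$ to permit a better constant in \eqref{eq:main}. The next
result shows that it does not.

\begin{proposition}\label{prop:sharp}
Let $R\in\mathcal R$ be continuous, let $h$ be a spectral density, and let $c<1$. There
is a spectral density $f$ with $\av f=\av h$ and $\av{\Psi_h,f}>c\,\av{|f-h|}$.
\end{proposition}

\section{FLIP: The Constant Shift Design}

In the implementation of FLIP, $f$ is an estimated spectral density, and $h$ is taken
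proportional to $\tilde f+\Delta$. Here $\Delta\ge0$ is drawn at random, and
$\tilde f=f/(\pi\av f)$ integrates to one on $[0,\pi]$. Since $\Psi_h$ does not change
when $h$ is multiplied by a positive constant, we may apply Theorem~\ref{thm:main} to
whichever multiple is convenient.

\begin{corollary}\label{cor:shift}
Let $R\in\mathcal R$ and let $h$ be proportional to $\tilde f+\Delta$. Put
$\alpha=\pi\Delta/(1+\pi\Delta)$. Then $\Psi_h$ is $\delta$-LIP if either
\[
\pi\Delta\le\sqrt\delta\qquad\text{or}\qquad
\alpha\,\av{|\pi\tilde f-1|}\le\sqrt\delta .
\]
\end{corollary}

The first condition depends on neither $f$ nor $R$. The second contains the privacy
assertion of \cite[Theorem 10]{MRH}. There, with $S=\sup|\pi\tilde f-1|$, it is assumed
that $S>\sqrt\delta/(L_R\pi)$ and
$0<\Delta\le\sqrt\delta/(L_R\pi^2S-\pi\sqrt\delta)$, which rearranges to
$\alpha S\le\sqrt\delta/(L_R\pi)$.

\section{Numerical illustrations}

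\begin{example}[A smooth phase]
To pass a cubic trend, \cite{MRH} asks that the first three derivatives of $R$ vanish
at zero. The $\mathrm{Beta}(4,4)$ distribution function qualifies. Its derivative is
$140x^3(1-x)^3$, so $L_R=35/16$. For $\delta=0.1$, the class $\mathcal F_R(f,\delta)$
allows $h$ a maximum deviation from $f$ of about $0.015\av f$, whereas \eqref{eq:main}
allows a mean deviation of about $0.316\av f$.
\end{example}

\begin{example}[Equality for every budget]
Let $h=1$, and let $f$ equal $1+\sqrt\delta$ for $|\lambda|<\pi/2$ and $1-\sqrt\delta$
elsewhere. Let $R$ equal $0$ on $[0,\frac12)$ and $1$ on $(\frac12,1]$, with
$R(\frac12)=\frac12$. Then $\Psi_h$ is $1$ for $|\lambda|<\pi/2$ and $-1$ for
$|\lambda|>\pi/2$. Hence $\av f=1$ and $\av{\Psi_h,f}=\av{|f-h|}=\sqrt\delta$, and both
sides of \eqref{eq:main} equal $1-\delta$.
\end{example}

\section{Conclusion}

The privacy guarantee for FLIP depends on only two properties of the filter: it has
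modulus one, and it annihilates its own design density. Arguing directly from these
properties shows that
\begin{itemize}
\item the perfect privacy theorem and the $\delta$-LIP theorem are cases of one
inequality;
\item no continuity of $R$ is needed, and $h$ need only be close to $f$ in mean;
\item the constant in the inequality cannot be improved, even for a fixed smooth $R$.
\end{itemize}
The results of \cite{MRH} on the separation between filters and on polynomial trends
do not concern the level of privacy, and we have not revisited them.

\appendix
\section*{Appendix A.}

\noindent{\bf Proof of Theorem~\ref{thm:main}}
\begin{proof}
The phase $\pi\tilde R\circ H$ is real and odd, so $\Psi_h$ is all-pass. For
$x\in[0,1]$ we have $\tilde R(x-1)=-R(1-x)=R(x)-1$, so $e^{i\pi\tilde R}$ takes
opposite values at $x$ and $x-1$. The substitution \eqref{eq:sub} therefore gives
\begin{equation}\label{eq:zero}
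\av{\Psi_h,h}=\frac{\av h}2\int_{-1}^1e^{i\pi\tilde R(x)}\,dx=0 .
\end{equation}
Since $|\Psi_h|=1$, it follows that
\[
|\av{\Psi_h,f}|=|\av{\Psi_h,f-h}|\le\av{|f-h|},
\]
which is \eqref{eq:main}. For (a), take $h=f$. For (b), note that
$L_R\ge R(1)-R(0)=1$, so that $\av{|f-h|}\le\sup|f-h|\le\sqrt\delta\,\av f$.
\end{proof}

\noindent{\bf Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
For $0<\eta<\frac12$, let $s(x)$ be $1$ if $|x|<\eta$, $-1$ if $|x|>1-\eta$, and $0$
otherwise. The function $f=(1+s\circ H)h$ is even and non-negative. By \eqref{eq:sub},
$\av f=\av h$ and $\av{|f-h|}=2\eta\av h$. By \eqref{eq:zero}, \eqref{eq:sub} and the
identity $\cos(\pi R(1-x))=-\cos(\pi R(x))$,
\[
\av{\Psi_h,f}=\av h\int_0^1s(x)\cos(\pi R(x))\,dx
=2\av h\int_0^\eta\cos(\pi R(x))\,dx .
\]
Thus $\av{\Psi_h,f}/\av{|f-h|}$ is the mean of $\cos(\pi R)$ over $[0,\eta]$, which
tends to $1$ as $\eta\to0$.
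\end{proof}

\noindent{\bf Proof of Corollary~\ref{cor:shift}}
\begin{proof}
Both $h_1=f+\pi\Delta\av f$ and $h_2=(1-\alpha)f+\alpha\av f$ are positive multiples of
$\tilde f+\Delta$, so $\Psi_{h_1}=\Psi_{h_2}=\Psi_h$. We have $|f-h_1|=\pi\Delta\av f$
and $|f-h_2|=\alpha|\pi\tilde f-1|\av f$. Now apply \eqref{eq:main} to $h_1$ and
to $h_2$.
\end{proof}

\end{document}
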